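\documentclass[letterpaper]{article}
\usepackage[vmargin=2.5cm,hmargin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\CT}{\mathrm{CT}}
\newcommand{\info}{\mathit{info}}
\newcommand{\entry}{\mathit{entry}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\lft}{\mathtt{L}}
\newcommand{\rgt}{\mathtt{R}}

\title{Freezing Order and the Amortized Complexity\\ of a Non-blocking Chromatic Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ko showed that a non-blocking chromatic tree built from the LLX and SCX primitives has amortized cost $O(\dot c+\log n)$, where $\dot c$ is the maximum number of concurrent operations and $n$ is the number of keys. We determine how this cost depends on the order in which SCX freezes nodes. For every traversal order that treats all subtrees alike, the cost is $O(\dot c+\log n)$ if parents precede their children, and its dependence on contention is $2^{\Theta(\dot c)}$ otherwise. The second case includes in-order, which the tree update template of Brown, Ellen, and Ruppert explicitly allows. If insertions can be made conditional on a second key, by also freezing the leaf of that key, then the cost is exponential for every total order. The same construction shows that Shafiei's non-blocking Patricia trie with replace operations, as published, has amortized cost $2^{\Omega(\dot c)}$ on keys of $\log \dot c+O(1)$ bits.
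\end{abstract}

\section{Introduction}

A shared data structure is \emph{non-blocking} if some operation finishes whenever processes keep taking steps. A particular operation may have to retry indefinitely, so efficiency is measured by amortized step complexity, which compares the total number of steps in an execution with the number of operations. A proof of the non-blocking property shows that only finitely many steps are wasted between two completed operations. It says little about how many.

Brown, Ellen, and Ruppert introduced the LLX and SCX primitives \cite{BER13} and a template for building non-blocking trees from them \cite{BER14}. An SCX \emph{freezes} a few nodes, one at a time, and then changes a pointer. It aborts if it meets a node that another SCX has frozen since the node was read. To prevent livelock, all SCXs must freeze nodes in a common order. The template leaves this order to the programmer, and names in-order and breadth-first order as examples. Its main application, a chromatic tree, freezes nodes top-down. Ko \cite{Ko} added backtracking to this tree and proved that each operation $op$ of an execution $\alpha$ has amortized cost $O(\dot c(\alpha)+\log n(op))$. He suggested that the same bound should hold for other balanced search trees built from LLX and SCX.

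In this paper, we show how far that bound extends and how badly it fails beyond that point. Let $\varphi=(1+\sqrt5)/2$.

\begin{enumerate}
\item Suppose only the freezing order of Ko's implementation is changed, to any traversal order that treats all subtrees alike. If parents precede their children, the bound $O(\dot c(\alpha)+\log n(op))$ still holds. For \emph{every} other such order, $c$ operations can take $\Omega(\varphi^{c/2})$ steps, and the amortized cost is at most $2^{O(\dot c(\alpha))}+O(\log n(op))$ (Theorem~\ref{main}). For example, with in-order freezing, 200 operations can perform more than $10^{20}$ aborted SCXs.

\item For in-order and post-order, an exponential lower bound remains if processes reorder their LLXs, validate them just before the SCX, or back off (Theorem~\ref{robust}).

\item Suppose we add an operation that inserts one key provided a second key is present, implemented by also freezing the leaf of the second key. Then the amortized cost is exponential for every total order on the nodes, even while the tree is a red-black tree (Theorem~\ref{twokey}). The same argument applies to the unmodified Patricia trie of Shafiei \cite{Sha13} (Theorem~\ref{patricia}).
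\end{enumerate}

An aborted SCX does not change the tree, but it invalidates the snapshots that other processes have of the nodes it froze. With a top-down order, we show that an SCX can be the cause of at most one other SCX freezing a node and then aborting. With the other orders, it can be the cause of two. The challenge is to schedule these two so that neither wastes the effect of the other, while reusing the same few processes throughout. The resulting number of aborts obeys the Fibonacci recurrence. Our lower bounds concern the implementations just described, under an adversarial scheduler. They are not lower bounds for all implementations of a set.

Section~\ref{sec:model} gives the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:background} describes the implementation and the known facts we use. Section~\ref{sec:orders} defines freezing orders and states the main theorem. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.

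\section{Model}\label{sec:model}

Asynchronous processes communicate by applying read, write, and compare-and-swap (CAS) to shared variables. Each such access is a \emph{step}. A \emph{configuration} gives the state of every process and variable, and an \emph{execution} is a sequence of steps together with the configurations between them. A process runs \emph{solo} while no other process takes steps. Unless stated otherwise, executions are finite and start with an empty data structure.

An operation is \emph{active} from its first step to its last. For an execution $\alpha$, let $\dot c(\alpha)$ be the largest number of operations active in one configuration. Let $n(op)$ be the largest number of keys in the set while $op$ is active, or 2 if that is larger. An assignment of numbers to operations is a valid \emph{amortized cost} if, in every execution, the number of steps is at most the sum of the numbers assigned to its operations. Thus an execution with $M$ operations and $t$ steps forces some operation to have amortized cost at least $t/M$.

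\section{Related Work}\label{sec:related}

Amortized bounds that are linear in contention are known for the linked list of Fomitchev and Ruppert \cite{FR}, the unbalanced search tree of Ellen, Fatourou, Helga, and Ruppert \cite{EFHR}, the doubly-linked list of Shafiei \cite{Sha15}, and the chromatic tree of Ko \cite{Ko}. Examples of poor amortized behaviour in this line of work come from restarting searches. For instance, Ko observes that $c$ processes that restart from the root of a tree of height $h$ can spend $\Omega(ch)$ steps per operation. Backtracking removes that cost. It has no effect on our examples, in which the number of attempts itself is exponential.

Brown, Ellen, and Ruppert \cite{BER13} prove that any consistent freezing order gives non-blocking progress, by having each failed SCX blame another. Shafiei \cite{Sha13} proves that her Patricia trie, which sorts nodes by label, is non-blocking. To our knowledge, no superpolynomial lower bound was known for this trie or for a data structure that uses LLX and SCX with a consistent order.

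Our upper bounds borrow from the earlier analyses. The way we count stack operations is Ko's, and the ranks in Lemma~\ref{search} restate the acyclicity of his global graph. The potential function in Section~\ref{sec:parentfirst} is adapted from the accounting in \cite{EFHR,Ko}. Ko's version assumes that each node frozen is a child or a sibling of the previous one. This is false for pre-order, for example, so we give a proof that only assumes parents are frozen before their children.

\section{Background}\label{sec:background}

\subsection{Chromatic Trees}

A chromatic tree \cite{NS,BFL} is a binary search tree that stores a set of keys in its leaves and supports \textsc{Insert}, \textsc{Delete}, and \textsc{Find}. Every internal node has two children. Nodes have non-negative integer weights, leaves have positive weight, and all paths from the root to a leaf have the same total weight. There is a \emph{violation} at a node if its weight exceeds 1, or if it and its parent both have weight 0. A chromatic tree without violations is a red-black tree.

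An insertion replaces a leaf by an internal node with two leaf children. A deletion replaces a leaf, its parent, and its sibling by a copy of the sibling with adjusted weight. Violations are repaired afterwards by local rebalancing transformations, whose details we do not need.

\begin{theorem}[\cite{BFL}]\label{rebal}
Starting from an empty tree, $i>0$ insertions and $d$ deletions give rise to at most $3i+d-2$ rebalancing transformations.
\end{theorem}

\subsection{LLX and SCX}

We use the implementation of these primitives from CAS in \cite{BER13}. A \emph{successful} LLX$(x)$ returns a snapshot of the child pointers of node $x$. An SCX takes a sequence $V$ of nodes, a subset $R$ of them to be removed, and a new value for one child pointer. The caller must first perform a successful LLX on each node of $V$. These LLXs are \emph{linked} to the SCX.

An SCX is \emph{in progress} until it \emph{commits} or \emph{aborts}. Each node $x$ has a mark bit and a pointer $x.\info$ to the record of an SCX. The node is \emph{frozen} if that SCX is in progress, or if it has committed and $x$ is marked. An SCX \emph{freezes} $x$ by a successful \emph{freezing CAS}, which makes $x.\info$ point to its record. It changes the child pointer by an \emph{update CAS}. Other processes may \emph{help} an SCX by performing its steps.

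\begin{lemma}[\cite{BER13}]\label{prim}
Let $S$ be an SCX with sequence $V$, and let $x$ be a node.
\begin{enumerate}
\item Only freezing CASs change $x.\info$, and it never regains an earlier value. A freezing CAS of $S$ on $x$ succeeds if and only if $x.\info$ is unchanged since the linked LLX$(x)$.
\item First, $S$ freezes the nodes of a prefix of $V$, in order. If this prefix is all of $V$, then $S$ marks the nodes of $R$, performs one successful update CAS, and commits. Otherwise it aborts, which happens only after another SCX has frozen the next node of $V$ since the linked LLX on that node. When $S$ or a call that helps $S$ returns, $S$ has committed or aborted.
\item After $S$ freezes $x$, $x.\info$ does not change until $S$ commits or aborts. If $S$ marks $x$, then $x.\info$ never changes again and $x$ stays frozen.
\item A successful LLX$(x)$ takes effect at its last read of $x.\info$. At that point, $x$ is not frozen and has the children returned. Suppose $x.\info$ does not change during an LLX$(x)$. Then the LLX succeeds if $x$ is not frozen at its start. In any case, the SCX pointed to by $x.\info$ is no longer in progress when the LLX returns.
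\end{enumerate}
\end{lemma}

\noindent When $|V|$ is bounded, each LLX, SCX, and helping call takes $O(1)$ steps.

\subsection{The Non-blocking Chromatic Tree}

We describe the implementation of \cite{BER14} with the modifications of \cite{Ko}. Keys and weights of nodes are immutable. Above the root are sentinel nodes, the highest of which, $\entry$, is never removed. The root and the sentinels have weight 1. A node is \emph{in the tree} if it is reachable from $\entry$. The \emph{search path} for a key is the path that an instantaneous search from $\entry$ would follow. A \textsc{Find} is an ordinary search.

An \textsc{Insert}$(k)$ or \textsc{Delete}$(k)$ has an \emph{update phase}, followed by a \emph{cleanup phase} if it created a violation. Each phase has a local stack, initially empty, and is a sequence of \emph{attempts}. An attempt has three parts.
\begin{enumerate}
\item \emph{Backtracking.} If the stack is empty, the \emph{restart node} is $\entry$. Otherwise the process pops nodes until it finds one that is unmarked, which is the restart node. On finding a marked node, it helps the SCX that marked it, if that SCX is in progress.

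\item \emph{Descent.} Starting with $l$ equal to the restart node, the process repeatedly pushes $l$ and moves $l$ to its child in the direction of $k$. It stops when $l$ is a leaf. In a cleanup phase, it also stops when the weights of $l$ and of the top node of the stack show a violation at $l$.

\item \emph{The call.} In an update phase, the operation returns if the key of $l$ shows that there is nothing to do. Otherwise it pops a node $p$ and calls \textsc{TryInsert}$(p,l)$ or \textsc{TryDelete}$(gp,p,l)$, where $gp$ is now on top of the stack. The phase ends when this call performs an SCX that commits. In a cleanup phase, the operation returns if it saw no violation. Otherwise it pops $p$ and $gp$, calls \textsc{TryRebalance}$(ggp,gp,p,l)$, where $ggp$ is now on top of the stack, and starts another attempt.
\end{enumerate}
\textsc{TryInsert} performs LLXs on $p$ and $l$. \textsc{TryDelete} performs LLXs on $gp$, $p$, $l$, and the sibling of $l$, in this order. Each then performs an SCX whose sequence $V$ consists of these nodes.

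\begin{lemma}[\cite{BER14,Brown,Ko}]\label{impl}
The implementation has the following properties.
\begin{enumerate}
\item For each SCX $S$, the sequence $V$ consists of a node $\tp(S)$ and the at most five nodes of $R$. According to the linked snapshots, each node of $R$ is a child of another node of $V$, called its parent in $V$, on which the linked LLX was performed earlier.

\item The nodes reachable from $\entry$ always form a search tree. The successful update CAS of $S$ changes a child pointer of $\tp(S)$. It removes the nodes of $R$, including the old child, and puts at most five new nodes in their place. The subtrees that hung below $R$ now hang below the new nodes. Removed nodes never change and never return to the tree.

\item Each of the three \textsc{Try} routines takes $O(1)$ steps and performs at most one SCX, and only after successful LLXs on all its arguments other than $l$. Suppose its arguments form a path in the tree and the tree does not change during the call. Then its LLXs are on its first argument and nodes at most five levels below it, it omits the SCX only if an LLX is unsuccessful, and the nodes of $V$ are determined by the call and the tree.

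\item A node on the search path for $k$ stays on that path until it is removed.

\item If $c$ updates are active and the set has $n$ keys, then there are at most $c$ violations and the height is $O(c+\log n)$.
\end{enumerate}
\end{lemma}

The proofs of Lemmas~\ref{prim} and~\ref{impl} do not depend on how $V$ is ordered. The cited papers use the order only to prove progress and to count failed attempts.

\section{Freezing Orders}\label{sec:orders}

The \emph{position} of a node in the tree is the word over $\{\lft,\rgt\}$ that describes the path to it from $\entry$. Let $\varepsilon$ be the empty word.

\begin{definition}
A \emph{traversal order} is a total order $\prec$ on $\{\lft,\rgt\}^*$ such that $a\prec b$ if and only if $wa\prec wb$, for all words $a,b,w$. It is \emph{parent-first} if $\varepsilon\prec\lft$ and $\varepsilon\prec\rgt$.
\end{definition}

Pre-order and breadth-first order are parent-first traversal orders. In-order, post-order, and bottom-up level order are traversal orders that are not parent-first. We compare nodes by comparing their positions.

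Let $\CT(\prec)$ be the implementation of Section~\ref{sec:background} in which every sequence $V$ is sorted by $\prec$. The sorted order depends only on positions relative to the top node, which the caller knows from its snapshots, so sorting takes no steps. While the tree does not change, all sequences agree with one total order on its nodes. This is the requirement for progress in \cite{BER13}, and it is postcondition PC8 of the template in \cite{BER14}.\footnote{Postcondition PC1 in \cite{BER14} calls $V$ a subsequence of the nodes on which LLXs were performed. We read this as containment: PC8 offers in-order as an example, and the code for \textsc{TryDelete} in that paper itself reorders $V$.}

\begin{theorem}\label{main}
Let $\prec$ be a traversal order.
\begin{enumerate}
\item If $\prec$ is parent-first, then $\CT(\prec)$ has amortized cost $O(\dot c(\alpha)+\log n(op))$.
\item If $\prec$ is not parent-first, then for every $c$ there is an execution of $\CT(\prec)$ with at most $c$ operations and $\Omega(\varphi^{c/2})$ steps.
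\item In all cases, $\CT(\prec)$ has amortized cost $2^{O(\dot c(\alpha))}+O(\log n(op))$.
\end{enumerate}
\end{theorem}

In part 2, the contention and the number of keys are at most $c$, while some operation must have amortized cost $\Omega(\varphi^{c/2}/c)$. So part 3 is tight for these orders, up to the constant in the exponent.

\section{Exponential Lower Bounds}\label{sec:lower}

Let $F_0=0$, $F_1=1$, and $F_i=F_{i-1}+F_{i-2}$, so $F_i=\Theta(\varphi^i)$. In this section, each operation is performed by its own process, and we give the two the same name. We take keys to be rational, so that every non-sentinel leaf is reached by the search for some absent key. Since only $O(c)$ keys are used, any sufficiently large ordered universe would do. Our executions leave some operations unfinished. Letting them finish only adds steps.

A process is \emph{idle} if it is about to begin an attempt, possibly its first. It is \emph{prepared} if its next step is the first freezing CAS of its own SCX. To \emph{prepare} an idle process is to run it solo until it is prepared. To \emph{fire} a prepared process is to run it solo until its SCX returns. A node $x$ is \emph{spoiled} for a process if the process has performed LLX$(x)$ in its current attempt and $x.\info$ has changed since then. By Lemma~\ref{prim}.1, $x$ then stays spoiled for the rest of the attempt. Lemma~\ref{prim} also gives the following.

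\begin{observation}\label{fire}
Suppose we fire a process for which some node of $V$ is spoiled. It freezes exactly the nodes that precede the first spoiled node, aborts, and becomes idle. Afterwards, those nodes are unfrozen, but each is spoiled for every other process that has performed an LLX on it in its current attempt. No other node is affected, and the tree is unchanged.
\end{observation}

For $d\in\{\lft,\rgt\}$, a \emph{$d$-spine} is a downward path of internal non-sentinel nodes that always goes to the $d$-child, such that the child on the other side of each of its nodes is a leaf.

\begin{lemma}\label{spine}
For every $d$ and $m$, there is an execution with $m+2$ \textsc{Insert} operations after which the tree contains a $d$-spine of $m+1$ nodes and no frozen nodes.
\end{lemma}

\begin{proof}
Insert the keys in decreasing order if $d=\lft$, and in increasing order if $d=\rgt$. Run each operation solo until its SCX commits, and never schedule it again. No rebalancing occurs. Each insertion after the first replaces the extreme non-sentinel leaf on side $d$ by an internal node with two leaf children.
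\end{proof}

Number the nodes of such a spine $y_0,\dots,y_m$, starting from either end, and let $\ell_i$ be the leaf child of $y_i$ on the side opposite to $d$. For $1\le i<m$, let $D_i$ delete the key of $\ell_i$. For $1\le i\le m$, let $I_i$ insert an absent key whose search ends at $\ell_i$. The nodes in their SCXs are
\[
V(D_i)=\{y_{i-1},\,\ell_i,\,y_i,\,y_{i+1}\}
\qquad\text{and}\qquad
V(I_i)=\{\ell_i,\,y_i\}.
\]

\subsection{Orders That Are Not Parent-first}

\begin{proof}[Proof of Theorem~\ref{main}.2]
Choose $d\in\{\lft,\rgt\}$ with $d\prec\varepsilon$, and let $m\ge2$. Build a $d$-spine and number it from the bottom up, so that $y_0\prec y_1\prec\dots\prec y_m$. The first LLX in each attempt of $D_i$ is on the grandparent of $\ell_i$, which is $y_{i+1}$. Say that $D_i$ is \emph{waiting} if it has just completed this LLX.

Run $D_{m-1}$ until it is waiting. Then run $I_m$ until it freezes $y_m$, and never schedule $I_m$ again. Now $y_m$ is spoiled for $D_{m-1}$. The rest of the execution is a sequence of solo runs in which every SCX aborts. Between these runs, the only frozen nodes in the tree are $y_m$ and possibly $\ell_m$. No further LLX is performed on either of them, so every LLX succeeds.

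Let $a_i=0$ for $i\le0$ and $a_i=1+a_{i-1}+a_{i-2}$ for $i\ge1$. Thus $a_i=F_{i+2}-1$ for $i\ge0$. We prove the following by induction on $i$, for $1\le i<m$.

\begin{quote}
Suppose $D_i$ is waiting, $y_{i+1}$ is spoiled for it, and $D_1,\dots,D_{i-1}$ are idle. Then $D_1,\dots,D_i$ can be scheduled to perform $a_i$ aborted SCXs, after which all of them are idle.
\end{quote}

Use the following schedule, omitting processes whose index is less than 1.
\begin{enumerate}
\item Run $D_{i-1}$ and $D_{i-2}$ until they are waiting. Their LLXs are on $y_i$ and $y_{i-1}$, respectively.
\item Run $D_i$ through its other three LLXs and fire it. Its only spoiled node is $y_{i+1}$, so it freezes both $y_{i-1}$ and $y_i$ before it aborts. Now $y_{i-1}$ is spoiled for $D_{i-2}$, and $y_i$ is spoiled for $D_{i-1}$.
\item Apply the induction hypothesis to $D_{i-2}$. This leaves $D_1,\dots,D_{i-2}$ idle. Process $D_{i-1}$ takes no steps, so it is still waiting, with $y_i$ spoiled.
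\item Apply the induction hypothesis to $D_{i-1}$.
\end{enumerate}
This gives $1+a_{i-2}+a_{i-1}=a_i$ aborted SCXs, as required.

Taking $i=m-1$ gives $F_{m+1}-1$ aborted SCXs. The number of operations is $(m+2)+(m-1)+1=2m+2$. For $c\ge6$, take $m=\lfloor c/2\rfloor-1$.
\end{proof}

No cleanup phase takes a step in this execution. Hence the lower bound holds for every leaf-oriented search tree with the same update phase, however it rebalances afterwards.

\subsection{Validating Before Freezing}

In the preceding execution, a process invokes SCX although one of its snapshots became invalid before it took the others. A natural repair is to reread the $\info$ fields just before the SCX, as in the list of \cite{Sha15}, or to perform the LLXs in another order. We show that such repairs are not enough.

\begin{definition}
The \emph{preparation} of an attempt is the code that precedes the first freezing CAS of its SCX. Consider an attempt that has an update to make, run solo from a configuration in which no node in the tree is marked and no node of the intended set $V$ is frozen. The preparation is \emph{passive} if every such run performs the linked LLXs and becomes prepared, without modifying a node in the tree or the record of another SCX.
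\end{definition}

The preparations in Section~\ref{sec:background} are passive. They remain so if they restart from $\entry$, reorder or repeat their LLXs, validate their snapshots, or wait for finitely many steps.

\begin{theorem}\label{robust}
Let $\prec$ be in-order or post-order. Replace the preparations in the update phases of $\CT(\prec)$ by any passive preparations for the same SCXs. Then, for every $c$, there is an execution with at most $c$ operations and $\Omega(\varphi^{c/3})$ steps.
\end{theorem}

\begin{proof}
Let $m\ge2$. For in-order, build an $\rgt$-spine and number it from the top down. For post-order, build an $\lft$-spine and number it from the bottom up. In both cases $y_{i-1}\prec\ell_i\prec y_i$, so the sorted sequences are
\[
V(D_i)=\langle y_{i-1},\ell_i,y_i,y_{i+1}\rangle
\qquad\text{and}\qquad
V(I_i)=\langle \ell_i,y_i\rangle .
\]
Call a prepared process \emph{ready} if some node of its sequence is spoiled for it, but the first node is not. When fired, a ready process freezes its first node, possibly some later ones, and aborts.

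Prepare $D_{m-1}$. Then run $I_m$ until it freezes $y_m$, and never schedule it again. Now $D_{m-1}$ is ready. Between later solo runs, only $\ell_m$ and $y_m$ are frozen, and no process prepared later has either node in its sequence. We prove the following by induction on $i$, for $1\le i<m$.

\begin{quote}
Suppose $D_i$ is ready, and $D_j$ and $I_j$ are idle for all $j<i$. Then these processes can be scheduled to perform at least $F_i$ aborted SCXs, after which all of them are idle.
\end{quote}

If $i\le2$, fire $D_i$. Otherwise, use the following schedule.
\begin{enumerate}
\item Prepare $D_{i-2}$ and $I_{i-1}$. Both of their sequences end with $y_{i-1}$.
\item Fire $D_i$. It freezes $y_{i-1}$ and no smaller node, so $D_{i-2}$ and $I_{i-1}$ become ready.
\item Apply the induction hypothesis to $D_{i-2}$. None of the processes involved has $\ell_{i-1}$ in its sequence, so $I_{i-1}$ stays ready.
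\item Prepare $D_{i-1}$ and then fire $I_{i-1}$. This freezes only $\ell_{i-1}$, the second node of $V(D_{i-1})$, so $D_{i-1}$ becomes ready.
\item Apply the induction hypothesis to $D_{i-1}$.
\end{enumerate}
There are at least $F_{i-2}+F_{i-1}=F_i$ aborted SCXs, as required. Taking $i=m-1$ gives at least $F_{m-1}$ aborted SCXs with at most $(m+2)+(m-1)+m=3m+1$ operations.
\end{proof}

\subsection{Operations on Two Keys}

When an operation can involve two distant parts of the tree, the adversary can choose the operations to suit the order. In this subsection, $\prec$ is any total order on the nodes that stays fixed while the tree does not change. It may depend on positions, keys, or addresses.

\begin{lemma}\label{sites}
Let $m\ge1$. Consider a configuration with no active operations in which the tree contains distinct nodes $q_0,r_0,\dots,q_m,r_m$ with $r_0\prec\dots\prec r_m$. Suppose the following operations have passive preparations and sort $V$ by $\prec$:
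\begin{itemize}
\item for all $0\le j<i\le m$ with $i-j\le2$, an operation $P_{i,j}$ with $V=\{q_j,r_j,r_i\}$, and
\item an operation $Q$ with $r_m\in V\subseteq\{q_m,r_m\}$.
\end{itemize}
Then these $2m$ operations can be scheduled to perform at least $F_m$ aborted SCXs.
\end{lemma}

\begin{proof}
Let $G_i$ be the set of the processes $P_{i,j}$ with first index $i$. Prepare the processes of $G_m$. Then run $Q$ until it freezes $r_m$, and never schedule it again. No process prepared later has $q_m$ or $r_m$ in its sequence. We prove the following by induction on $i$.

\begin{quote}
Suppose each process of $G_i$ is prepared, with $r_i$ as its only spoiled node, and the processes of $G_0,\dots,G_{i-1}$ are idle. Then these processes can be scheduled to perform at least $F_i$ aborted SCXs, which freeze only nodes with index less than $i$, after which all of them are idle.
\end{quote}

For $i=0$ there is nothing to do. For $i\ge1$, perform the following round first for $j=i-2$, if $i\ge2$, and then for $j=i-1$. Prepare the processes of $G_j$ and fire $P_{i,j}$. Since $r_j\prec r_i$, this freezes $r_j$, possibly $q_j$, and nothing else. So $r_j$ is the only spoiled node of each process in $G_j$. Apply the induction hypothesis to $j$.

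The round for $j=i-2$ freezes only nodes with index at most $i-2$. Hence $r_i$ is still the only spoiled node of $P_{i,i-1}$ when its round begins. There is one aborted SCX if $i=1$, and there are at least $F_{i-2}+F_{i-1}$ if $i\ge2$.
\end{proof}

Let \textsc{InsertIf}$(k,k')$ add $k$ to the set if $k$ is absent and $k'$ is present, and do nothing otherwise. Its \emph{direct implementation} is the same as \textsc{Insert}$(k)$, except that each attempt of the update phase also searches for $k'$, returns if $k'$ is absent, and otherwise performs an LLX on the leaf of $k'$ and adds this leaf to $V$.

\begin{theorem}\label{twokey}
Add the direct implementation of \textsc{InsertIf} to the chromatic tree, and sort every sequence $V$ by any total order that stays fixed while the tree does not change. For every $c$, there is an execution with contention at most $c$, with $O(c)$ operations, and with $\Omega(\varphi^{c/2})$ steps during which the tree is a fixed red-black tree.
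\end{theorem}

\begin{proof}
Let $m=\lfloor c/2\rfloor\ge1$. Insert $3(m+1)$ keys, one operation at a time. By Lemma~\ref{impl}.5, the result is a red-black tree. In such a tree, the sibling of a leaf is either a leaf or a node of weight 0 with two leaf children. So every leaf is a child or the sibling of a node with two leaf children, and there are at least $m+1$ such nodes.

Choose $m+1$ of them as the $q_j$, and one child $r_j$ of each, numbered so that $r_0\prec\dots\prec r_m$. Let $k_j$ be an absent key whose search ends at $r_j$. Let $P_{i,j}$ be \textsc{InsertIf}$(k_j,k')$, where $k'$ is the key of $r_i$, and let $Q$ be \textsc{Insert}$(k_m)$. Apply Lemma~\ref{sites}.
\end{proof}

Shafiei's Patricia trie \cite{Sha13} stores binary strings of a fixed length in its leaves, with the all-zero and all-one strings as sentinels. Its operation $\textsc{replace}(v,v')$ atomically removes $v$ and adds $v'$. We use the following facts, which can be read from the code in \cite[Figures 3 and 4]{Sha13}.
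\begin{itemize}
\item An attempt reads the $\info$ fields of the nodes it needs during its searches. If none of these nodes is flagged, it sorts them by label and \emph{flags} them in order, using CASs that expect the values read.
\item At the first node it cannot flag, it unflags the earlier nodes and starts a new attempt. Flagging and unflagging always store fresh values in $\info$.
\item An insertion whose search ends at a leaf flags only the parent of that leaf.
\item Suppose $v$ is present, $v'$ is absent, and their searches end at leaves that have different parents, neither of which is the root. Then the sorted sequence of $\textsc{replace}(v,v')$ consists of the parent and grandparent of the first leaf and the parent of the second.
\end{itemize}
Thus preparations are passive and Observation~\ref{fire} holds, with flagging in place of freezing and the read of $\info$ in place of LLX. The proof of Lemma~\ref{sites} uses nothing else.

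\begin{theorem}\label{patricia}
For every $c$, the Patricia trie of \cite{Sha13} has an execution on keys of $\log_2c+O(1)$ bits with contention at most $c$, with $O(c)$ operations, and with $\Omega(\varphi^{c/2})$ steps.
\end{theorem}

\begin{proof}
Let $m=\lfloor c/2\rfloor\ge1$ and $b=\lceil\log_2(m+3)\rceil$. Choose distinct $b$-bit strings $w_0,\dots,w_m$ other than $0^b$ and $1^b$. Insert the keys $w_j001$, $w_j010$, and $w_j100$ for every $j$, one operation at a time. The trie then has a node $q_j$ with label $w_j$. Its left child $r_j$ has label $w_j0$, and the children of $r_j$ are the leaves $w_j001$ and $w_j010$. Renumber so that $r_0,\dots,r_m$ are in sorted order.

The search for the absent key $w_i011$ ends at a leaf child of $r_i$. So we can apply Lemma~\ref{sites}, taking $P_{i,j}$ to be $\textsc{replace}(w_j010,\,w_i011)$ and $Q$ to be the insertion of $w_m011$.
\end{proof}

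\section{Amortized Analysis}\label{sec:upper}

We now prove parts 1 and 3 of Theorem~\ref{main}. Fix an execution $\alpha$ of $\CT(\prec)$ and let $c=\dot c(\alpha)$. A \emph{change} is a successful update CAS. We regard a \textsc{Find} as a phase with a single attempt. Both parts follow from a bound for one phase.

\begin{lemma}\label{phase}
Consider a phase during which there are $s$ changes and the height of the tree, including sentinels, is at most $h$. The phase takes $O(h+(s+1)\,c\,64^c)$ steps. If $\prec$ is parent-first, it takes $O(c+h+s)$ steps.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}.1 and Theorem~\ref{main}.3]
If $\alpha$ has $M$ operations, then it has at most $4M$ changes, by Theorem~\ref{rebal}. Each change occurs during at most $c$ phases, so the values of $s$ sum to at most $4cM$. Each operation $op$ has at most two phases, and for these $h=O(c+\log n(op))$ by Lemma~\ref{impl}.5. Summing Lemma~\ref{phase} over all phases gives amortized cost $O(c^2\,64^c+\log n(op))$ in general, and $O(c+\log n(op))$ if $\prec$ is parent-first.
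\end{proof}

For the rest of this section, fix a phase with parameters $s$ and $h$. The search path always means the search path for the key of the phase under discussion. Each attempt is taken to start when the previous one ends, so attempts partition the interval of their phase.

\subsection{Bounding the Cost of Searching}

\begin{lemma}\label{search}
\hfill
\begin{enumerate}
\item Nodes can be given fixed real \emph{ranks} so that a parent always has smaller rank than its children. Ranks strictly increase from the bottom of a stack to the top.
\item While two nodes are both in the tree, whether one is an ancestor of the other does not change. If one is the parent of the other, it remains so.
\item Each node visited in a descent is on the search path in some configuration between the end of that attempt's backtracking and the visit. Unless it is the restart node, this configuration can be chosen so that its parent is the node pushed just before the visit.
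\item A node found marked during backtracking is removed before the next pop, and is not pushed again in that phase.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, give the nodes added by an SCX $S$ ranks that increase downwards, exceed the rank of $\tp(S)$, and are smaller than the ranks of the roots of the subtrees hanging below them. Consecutive nodes on a stack were parent and child at some time, so their ranks increase. Part 2 is immediate from Lemma~\ref{impl}.2.

We prove part 3 by induction over the visits of the phase. The node $\entry$ is always on the search path. Any other restart node was on the search path earlier and is unmarked when backtracking ends. So it is in the tree then, and on the search path by Lemma~\ref{impl}.4. Now suppose $z$ is read from a child pointer of $y$. Take the configuration in which this read occurs, or the last configuration in which $y$ is in the tree if that is earlier. By induction and Lemma~\ref{impl}.4, this configuration lies in the required interval and $y$ is on the search path in it. Removed nodes do not change, so $z$ is the next node on that path.

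For part 4, the SCX that marked the node has committed before the next pop, by Lemma~\ref{prim}.2. So the node has been removed. By part 3, no later descent visits it.
\end{proof}

Consider an attempt that calls a \textsc{Try} routine. Its \emph{anchor} is the node on top of the stack during the call, or $\entry$ if the stack is empty. Its \emph{window} consists of the anchor, the nodes popped just before the call, and $l$. These are exactly the arguments of the call, except that the anchor need not be an argument of \textsc{TryInsert}. If the nodes of the window are all in the tree, then they are consecutive on the search path, by Lemmas~\ref{search} and~\ref{impl}.4. The same is true of the arguments.

\begin{lemma}\label{repeat}
Let $A$ and $A'$ be consecutive attempts of a phase, with no change between the start of $A$ and the end of the descent of $A'$.
\begin{enumerate}
\item If the window of $A$ is in the tree, then $A'$ has the same window, takes $O(1)$ steps, and leaves the stack as it found it.
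\item If the arguments of the call in $A$ are in the tree, then $A'$ makes the same call.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, $A'$ begins at the anchor of $A$. By Lemma~\ref{search}.4, it does not find the anchor marked, so its descent starts there and follows the window. Each test for a violation examines the same two immutable weights as when that node was last visited. Hence the descent stops at the same node.

Part 2 follows from part 1 unless the call is \textsc{TryInsert}$(p,l)$. In that case, $p$ and $l$ are the last two nodes of the search path. The restart node of $A'$ is an internal node of this path, so its descent again ends with $p$ and $l$.
\end{proof}

An attempt is \emph{clean} if it is not the last attempt of its phase, no change occurs during it, and its window is in the tree. A \emph{run} is a maximal sequence of consecutive clean attempts. The attempts of a run other than the first are \emph{repeats}. The tree is fixed during a run, and by Lemma~\ref{repeat} all its attempts have the same anchor.

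\begin{lemma}\label{pushes}
The phase has at most $6s+1$ attempts that are not clean, and at most $6s+1$ runs. The attempts that are not repeats perform $O(h+s+1)$ pushes in total. If the phase has $t$ clean attempts, then it takes $O(h+s+1+t)$ steps.
\end{lemma}

\begin{proof}
At most $s+1$ attempts are last or contain a change. Any other attempt that is not clean has a node $z$ in its window that was removed before the attempt began. By Lemma~\ref{search}.3, $z$ is one of the at most $5s$ nodes removed during the phase, and no later descent visits it. It occurs only once on the stack, and is popped in this attempt or by the first pop of the next. So $z$ is in no later window. Hence at most $6s+1$ attempts are not clean. Each run is followed by one of them.

Repeats leave the stack unchanged, so we may delete their pushes and pops from the history of the stack. There remain at most $12s+2$ attempts. Each node pushed is on the search path at some time during the phase, so it is either removed during the phase or on the search path at the end. Thus at most $5s+h+1$ distinct nodes are pushed. A node is pushed again only after it is popped. By Lemma~\ref{search}.4, it must have been popped as a restart node or just before a call. There are at most three such pops per attempt, which gives the bound on pushes.

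Finally, there are no more pops than pushes, and each push, pop, and call accounts for $O(1)$ steps.
\end{proof}

It remains to count clean attempts. For a run $\rho$, let $W_\rho$ consist of its anchor and all nodes at most six levels below the anchor. Then $|W_\rho|\le127$. By Lemma~\ref{impl}.3, every LLX in the attempts of $\rho$ is on a node of $W_\rho$.

\begin{lemma}\label{attempts}
If there are $f$ successful freezing CASs on nodes of $W_\rho$ during a run $\rho$, then $\rho$ has $O(f+1)$ attempts.
\end{lemma}

\begin{proof}
It suffices to show that any group of consecutive attempts of $\rho$ containing no such CAS has size at most $|W_\rho|$. No attempt in the group invokes an SCX, since its first freezing CAS would succeed. By Lemma~\ref{impl}.3, each therefore has an unsuccessful LLX on some $x\in W_\rho$. When that LLX returns, $x.\info$ does not point to an SCX in progress, by Lemma~\ref{prim}.4. Since $x$ is in the tree, it has not been marked by a committed SCX. So $x$ is unfrozen for the rest of the group, and all later LLXs on $x$ in the group succeed.
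\end{proof}

\subsection{Bounding the Number of Attempts for Any Order}

\begin{lemma}\label{anyorder}
An interval $J$ of $\alpha$ with no changes contains at most $12c\cdot64^c$ successful freezing CASs.
\end{lemma}

\begin{proof}
Call an SCX \emph{interior} if the attempt that invokes it starts and finishes in $J$. Every interior SCX aborts. Any other SCX that freezes a node during $J$ belongs to an attempt that is under way at one end of $J$. There are at most $2c$ of these, and they perform at most $12c$ successful freezing CASs.

Suppose an operation invokes an interior SCX. During $J$, it visits $l$ and performs successful LLXs on the other arguments of its call, so all the arguments are in the tree. By Lemma~\ref{repeat}.2, the operation keeps making the same call for the rest of $J$. Hence it is active at the end of $J$, and all its interior SCXs have the same sequence. So at most $c$ operations invoke interior SCXs, each with one sequence.

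Let $x_1\succ x_2\succ\dots\succ x_t$ be the nodes in these sequences, and let $m_j$ be the number of these operations whose sequence contains $x_j$. Then $\sum_jm_j\le6c$. Let $b_j$ be the number of successful freezing CASs in $J$ that either do not belong to an interior SCX or are on one of $x_1,\dots,x_j$. Thus $b_0\le12c$.

An interior SCX that freezes $x_j$ aborts at a later node of its sequence. So its attempt contains a successful freezing CAS on some $x_i$ with $i<j$, and this CAS is counted by $b_{j-1}$. The attempts of one operation are disjoint, so each operation has at most $b_{j-1}$ such SCXs. Therefore $b_j\le(1+m_j)\,b_{j-1}\le2^{m_j}b_{j-1}$, and $b_t\le12c\cdot2^{6c}$.
\end{proof}

By Lemmas~\ref{attempts} and~\ref{anyorder}, every run has $O(c\,64^c)$ attempts. With Lemma~\ref{pushes}, this proves the first statement of Lemma~\ref{phase}.

\subsection{Bounding the Number of Attempts for Parent-first Orders}\label{sec:parentfirst}

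Now suppose that, in every sequence $V$, each node comes after its parent in $V$. The first node that an SCX $S$ freezes is then $\tp(S)$. We call this successful freezing CAS the \emph{opening} of $S$. We say that $S$ \emph{ends} when it aborts or performs its successful update CAS.

\begin{definition}
Suppose $S$ freezes $x$ at some point in $\alpha$. Then $S$ \emph{holds} $x$ from the time its linked LLX$(x)$ takes effect until $S$ ends, or until the end of $\alpha$ if $S$ does not end.
\end{definition}

\noindent This definition looks ahead in $\alpha$, so an SCX may hold a node before it is invoked.

\begin{lemma}\label{hold}
No two SCXs hold the same node at the same time. While $S$ holds $x$, node $x$ is in the tree and has the children returned by the linked LLX.
\end{lemma}

\begin{proof}
Suppose $S$ freezes $x$ before $S'$ does. By Lemma~\ref{prim}.1, the LLX$(x)$ linked to $S'$ takes effect after $S$ freezes $x$. At that point $x$ is not frozen, so $S$ has ended, by Lemma~\ref{prim}.3. This proves the first statement.

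When the LLX$(x)$ linked to $S$ takes effect, $x$ is not frozen, so it has not been removed. A change that removes $x$ or modifies one of its child pointers belongs to an SCX that holds $x$ just before the change. While $S$ holds $x$, this can only be the change that ends $S$.
\end{proof}

Suppose $S$ freezes at least one node and aborts in $\alpha$. Let $x$ be the first node of its sequence that it does not freeze, and let $p(S)$ be the parent of $x$ in this sequence. The \emph{cause} of $S$ is the first successful freezing CAS on $x$ after the LLX$(x)$ linked to $S$ takes effect. By Lemma~\ref{prim}.2, it occurs before $S$ aborts. The next lemma rules out the branching exploited in Section~\ref{sec:lower}.

\begin{lemma}\label{cause}
The SCX $S$ holds $p(S)$ from just before its cause until it aborts. The cause of $S$ is an opening, on a child of $p(S)$, and it is not the cause of any other SCX.
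\end{lemma}

\begin{proof}
Since $p(S)$ precedes $x$, $S$ freezes $p(S)$. The linked LLX on $p(S)$ precedes the one on $x$, by Lemma~\ref{impl}.1. So $S$ holds $p(S)$ throughout the stated interval. By Lemma~\ref{hold}, $p(S)$ is the parent of $x$ in the tree when the cause occurs.

Let $S'\ne S$ be the SCX to which the cause belongs. If $x\ne\tp(S')$, then $S'$ has already frozen the parent of $x$ in its own sequence, and holds it. By Lemma~\ref{hold}, this node is the parent of $x$ in the tree. So $S$ and $S'$ both hold $p(S)$, a contradiction. Likewise, two SCXs with the same cause would both hold the parent of $x$.
\end{proof}

For a run $\rho$, let $Z_\rho$ consist of its anchor and all ancestors of the anchor. Let $N_\rho$ consist of $W_\rho$ and the ancestors at most five levels above the anchor, so $|N_\rho|\le132$. Let $g_\rho$ be the number of openings on nodes of $N_\rho$ during $\rho$.

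\begin{lemma}\label{openings}
A run $\rho$ has $O(g_\rho+1)$ attempts.
\end{lemma}

\begin{proof}
Suppose $S$ freezes $x\in W_\rho$ during $\rho$. At that time, it holds every node of its sequence on the path from $\tp(S)$ to $x$. By Lemma~\ref{hold}, $\tp(S)$ is $x$ or an ancestor at most five levels above $x$, so $\tp(S)\in N_\rho$. Either the opening of $S$ occurs during $\rho$, or $S$ holds $\tp(S)$ at the start of $\rho$. So there are at most $g_\rho+|N_\rho|$ such SCXs. Each freezes at most six nodes, and Lemma~\ref{attempts} applies.
\end{proof}

To bound the sum of the $g_\rho$, we first bound how far the anchor moves between runs.

\begin{lemma}\label{move}
The sum of $|Z_\rho\mathbin{\triangle}Z_{\rho'}|$ over all pairs of consecutive runs $\rho,\rho'$ of the phase is $O(h+s+1)$.
\end{lemma}

\begin{proof}
Fix consecutive runs $\rho$ and $\rho'$. Let $\mathcal A$ be the attempts after $\rho$, up to and including the first attempt of $\rho'$. None of them is a repeat. We claim that every node of $Z_{\rho'}\setminus Z_\rho$ is added to the tree or pushed during $\mathcal A$.

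Suppose $w\in Z_{\rho'}\setminus Z_\rho$ is neither. Then $w$ is in the tree from $\rho$ to $\rho'$. Say that a node is \emph{under} $w$ if it is in the subtree rooted at $w$ when both are in the tree. By Lemma~\ref{search}.2, this does not depend on the configuration.

First, consider a node that is on the stack and in the tree at the end of $\rho$. It is on the search path and its rank is at most that of the anchor, so it is in $Z_\rho$. Since $w\notin Z_\rho$, it is not under $w$. Neither is $\entry$.

Next, suppose some node under $w$ is pushed during $\mathcal A$, and consider the first such push, of a node $z$. If $z$ is the restart node, then it is $\entry$ or was on the stack at the end of $\rho$. It has not been removed when it is found unmarked, so it was in the tree at the end of $\rho$. This contradicts the previous paragraph. Otherwise, by Lemma~\ref{search}.3, the node pushed just before $z$ is the parent of $z$ in the tree at some time during $\mathcal A$. Since $z\ne w$, that node is also under $w$, contradicting the choice of $z$. So no node under $w$ is pushed during $\mathcal A$.

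The anchor of $\rho'$ is in the tree during $\rho'$. It was either on the stack at the end of $\rho$ or pushed during $\mathcal A$. So it is not under $w$, which contradicts $w\in Z_{\rho'}$ and proves the claim.

By the claim and Lemma~\ref{pushes}, $\sum|Z_{\rho'}\setminus Z_\rho|=O(h+s+1)$. The sum $\sum|Z_\rho\setminus Z_{\rho'}|$ exceeds this by at most the size of the set for the first run, which is at most $h+1$.
\end{proof}

\begin{lemma}\label{potential}
The sum of $g_\rho$ over all runs $\rho$ of the phase is $O(c+h+s)$.
\end{lemma}

\begin{proof}
From the start of the first run to the end of the last, we maintain a \emph{level} $\lambda(x)\in\{0,\dots,12\}$ for each node $x$ in the tree. At the start of each run $\rho$, we reset the levels to
\[
\lambda(x)=
\begin{cases}
6+d & \text{if $x\in W_\rho$ is $d\ge0$ edges below the anchor,}\\
\max(0,6-d) & \text{if $x\in Z_\rho$ is $d\ge1$ edges above the anchor,}\\
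12 & \text{otherwise.}
\end{cases}
\]
When an SCX $S$ adds nodes to the tree, they receive level $\lambda(\tp(S))$. Thus the level of a child is always at least that of its parent. During $\rho$, each node of $N_\rho$ has positive level, and its level exceeds that of its parent if it has one.

An SCX is \emph{open} from its opening until it ends. An SCX that has a cause is \emph{doomed} from its cause until it aborts. Define
\[
\Psi=\sum_{S\text{ doomed}}\lambda(p(S))\;-\sum_{S\text{ open}}\lambda(\tp(S)).
\]
The node in each term is held by the corresponding SCX. By Lemma~\ref{hold}, it is in the tree, and each node occurs at most once in each sum. An open or doomed SCX belongs to the current attempt of an active operation, so $|\Psi|\le12c$. Only the following events affect $\Psi$.

\begin{itemize}
\item \emph{An opening on a node $x$.} This subtracts $\lambda(x)$. By Lemma~\ref{cause}, it dooms at most one SCX, which adds the level of the parent of $x$. So $\Psi$ does not increase. It decreases by at least 1 if the opening occurs during a run $\rho$ and $x\in N_\rho$. By the same lemma, other freezing CASs doom no SCX.

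\item \emph{The abort of an open SCX $S$.} Just before this, $S$ is also doomed, so $\Psi$ changes by $\lambda(\tp(S))-\lambda(p(S))$. Since $S$ holds the nodes of its sequence on the path from $\tp(S)$ to $p(S)$, this is a downward path in the tree. So $\Psi$ does not increase.

\item \emph{A change.} One SCX ceases to be open, so $\Psi$ increases by at most 12.

\item \emph{A reset of the levels.} This increases $\Psi$ by at most 12 for each node whose level is altered.
\end{itemize}

Let $\rho,\rho'$ be consecutive runs. A node whose level is altered at the start of $\rho'$ was added after $\rho$, or is in $N_\rho\cup N_{\rho'}$, or is in $Z_\rho\mathbin{\triangle}Z_{\rho'}$. Indeed, any other node has level 0 in both runs or level 12 in both. By Lemmas~\ref{pushes} and~\ref{move}, the total number $K$ of alterations is $O(h+s+1)$. Comparing the first and last values of $\Psi$ gives
\[
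\sum_\rho g_\rho\;\le\;24c+12s+12K\;=\;O(c+h+s).\qedhere
\]
\end{proof}

By Lemmas~\ref{pushes}, \ref{openings}, and~\ref{potential}, the phase has $O(c+h+s)$ clean attempts and takes $O(c+h+s)$ steps. This completes the proofs of Lemma~\ref{phase} and Theorem~\ref{main}.

\section{Conclusion}

Every traversal order makes the chromatic tree non-blocking, but its amortized cost is polynomial in the contention exactly when parents are frozen before their children. An extension of Ko's bound to all trees that follow the template must therefore restrict the freezing order. It must also restrict which nodes are frozen together, since one extra leaf in $V$ can defeat every total order.

For orders that are not parent-first, our bounds place the base of the exponential between $\sqrt\varphi$ and 64, and its exact value is open. Our executions also rely on an adversary that stops processes at chosen points. We do not know whether randomized backoff gives polynomial expected amortized cost for these implementations against a scheduler that cannot see the random choices.

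\end{document}
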